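# Sample–memory tradeoffs for testing independence and conditional independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of conditional independence are basic components of causal discovery, feature selection and the learning of graphical models. On large alphabets, the most sample-efficient tests work by finding repeated values, and so they store their data. We study how many samples are needed when the data arrive in a stream and only $m$ bits can be kept. For distributions on $[a]\times[b]\times[k]$ and separation $\epsilon$ in total variation, we determine the sample complexity as a function of all five parameters, up to a polylogarithmic factor. At fixed accuracy, two binary variables conditioned on a $k$-valued one require $\widetilde\Theta(k/m^{1/6}+k^{6/7})$ samples, and unconditional independence with $a\ge b$ requires $\widetilde\Theta(ab/m+a\sqrt{b/m}+a^{2/3}b^{1/3})$. With unlimited memory, our lower bound shows that the tester of Canonne, Diakonikolas, Kane and Stewart is optimal up to a constant factor for all alphabet sizes. The lower bound treats a streaming tester as a Markov chain and uses the law of total variance for its value function.

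## 1 Introduction

Many questions in the empirical sciences ask whether two variables $X$ and $Y$ remain dependent once a third variable $Z$ is accounted for. Algorithms that learn causal graphs ask this question many times, usually with $Z$ a tuple of other variables. Even when each variable is simple, $Z$ can then take so many values that most are observed a few times or not at all.

Testing is still possible in this regime, because dependence affects how often values coincide across samples. To notice a coincidence, however, a tester must remember the earlier sample. This is an obstacle when the data are produced faster than they can be stored. A tester with little memory misses most coincidences and must compensate by reading more samples.

This paper determines how many more. The main difficulty is that the null hypothesis is composite. A repeated pair $(x,y)$ may indicate dependence, or merely that $x$ and $y$ are both common, and the tester must also spend memory on telling these explanations apart.

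| Problem | Memory | Paper | Upper bound | Lower bound |
|---|---|---|---|---|
| Uniformity on $[k]$ | a range of $m$ | [DGKR19] | $\widetilde O(k/(m\epsilon^4))$ | $\Omega(k/(m\epsilon^2))$; tight in a subrange |
| Closeness on $[k]$ | a range of $m$ | [DGKR19] | $\widetilde O(k/(\sqrt m\,\epsilon^2))$ | none given |
| Independence | unlimited | [DK16] | $O(n_\infty)$ with $k=1$ | matching |
| Conditional independence | unlimited | [CDKS18] | $O(n_\infty)$ | matching in two special cases |
| **Conditional independence, any $k\ge1$** | **logarithmic to unlimited** | **This paper** | $\widetilde O(n_{\rm mem}\vee n_\infty)$ | $\Omega(n_{\rm mem}\vee n_\infty)$ |

**Table 1.** Sample complexity of testing. The rates $n_\infty$ and $n_{\rm mem}$ are defined in equations (2) and (3).

**Related work:** Independence testing on large alphabets goes back to Batu et al. [BFF+01], and Diakonikolas and Kane [DK16] determined its sample complexity. Canonne, Diakonikolas, Kane and Stewart [CDKS18] gave a conditional independence tester for arbitrary alphabets. They proved it optimal when $X$ and $Y$ are binary, and when the three alphabets have equal size and the accuracy is fixed, leaving the general case open. Later work treats continuous variables [NBW21] and separation in conditional mutual information [SST25]. None of these papers restricts memory.

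Distribution testing with bounded memory was studied by Chien et al. [CLM10]. The work closest to ours is that of Diakonikolas, Gouleakis, Kane and Rao [DGKR19] on uniformity and closeness; see also [CY23] and the survey [BOS24]. In its range of validity, their closeness tester gives an independence tester with $\widetilde O(ab/(\sqrt m\,\epsilon^2))$ samples. Our results show that this can be suboptimal by a factor of $\sqrt m$. Recent papers prove tradeoffs for entropy estimation [Ent26] and for high-dimensional detection problems [GHPS26, Mem26]. Sketches of the dependence in a fixed data set [IM08, BO10] address a different question, since they approximate a property of the empirical distribution. We know of no previous memory-dependent lower bound on the sample complexity of testing independence or conditional independence.

**Contributions:** Theorem 1 gives a streaming tester for every choice of alphabet sizes, accuracy and memory. Theorem 2 gives a lower bound that matches it up to a polylogarithmic factor. Corollary 1 draws two consequences. The bound of [CDKS18] is optimal up to a constant factor for all alphabet sizes, and at fixed accuracy any tester that attains it must keep a constant number of bits per sample.

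The binary case already shows how slowly memory helps. With polylogarithmic memory, nearly $k$ samples are needed. Reducing this to $k^{0.9}$ requires $\Omega(k^{0.6})$ bits, whereas about $k^{0.1}$ bits achieve the same reduction in uniformity testing.

**Notation:** We write $[n]=\{1,\dots,n\}$, and $\wedge$ and $\vee$ for minimum and maximum. The letters $c,C$ denote positive universal constants whose values may vary, and $\gtrsim$ hides such constants. Throughout, $D=ab$ and $L=\log(kD/\epsilon)$, and a tilde hides powers of $L$. The norm $\|\cdot\|$ is Euclidean. A random vector $V$ is $\sigma^2$-sub-Gaussian if $\mathbb E e^{\langle h,V\rangle}\le e^{\sigma^2\|h\|^2/2}$ for all $h$.

## 2 Background and problem formulation

### 2.1 Conditional independence

Let $p$ be the law of $(X,Y,Z)\in[a]\times[b]\times[k]$, where $a\ge b\ge2$ and $k\ge1$. We call the values of $X$, $Y$ and $Z$ *rows*, *columns* and *strata*. Let $w_z=\mathbb P(Z=z)$, let $P_z$ be the law of $(X,Y)$ given $Z=z$, and let $Q_z$ be the product of the marginals of $P_z$.

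The distribution $p$ is *conditionally independent* if $P_z=Q_z$ whenever $w_z>0$. Equivalently, each slice $p(\cdot,\cdot,z)$ has rank at most one. The case $k=1$ is ordinary independence.

We call $p$ *$\epsilon$-far* if its total variation distance from every conditionally independent distribution is at least $\epsilon$. The distribution $w_zQ_z(x,y)$ is conditionally independent, so an $\epsilon$-far $p$ satisfies
$$\sum_z w_zd_z\ge\epsilon,\qquad\text{where } d_z=d_{\rm TV}(P_z,Q_z).\tag{1}$$

### 2.2 Observation model

An *$(n,m)$-tester* reads $n$ i.i.d. samples from $p$, once each, and carries $m$ bits from one sample to the next. It must accept with probability at least $2/3$ if $p$ is conditionally independent, and reject with probability at least $2/3$ if $p$ is $\epsilon$-far.

In our upper bound, the $m$ bits include all counters and all random bits that are retained. Our lower bound holds even if the update and output rules have free access to the time index and to an unlimited random seed.

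## 3 Main results

Our results involve two rates. The first is the upper bound of [CDKS18] for unlimited memory:
$$n_\infty=\max\left\{\frac{k^{7/8}D^{1/4}}{\epsilon}\wedge\frac{k^{6/7}D^{2/7}}{\epsilon^{8/7}},\ \ \frac{k^{3/4}D^{1/2}}{\epsilon},\ \ \frac{k^{2/3}a^{2/3}b^{1/3}}{\epsilon^{4/3}},\ \ \frac{\sqrt{kD}}{\epsilon^2}\right\}.\tag{2}$$
The second is the cost of bounded memory:
$$n_{\rm mem}=k\cdot\max\left\{\frac{D^{1/4}}{\epsilon\, m^{1/8}}\wedge\frac{D^{1/3}}{\epsilon^{4/3}m^{1/6}},\ \ \frac{D^{2/3}}{\epsilon^{4/3}m^{1/3}},\ \ \frac{a\sqrt b}{\epsilon^2\sqrt m},\ \ \frac{D}{\epsilon^4m}\wedge\frac{D}{\epsilon^2\sqrt m}\right\}.\tag{3}$$
We set $n^*=n_{\rm mem}\vee n_\infty$. Every term is at most $kD/\epsilon^2$, and hence so is $n^*$.

### 3.1 Guarantees for a streaming tester

**Theorem 1.** *There is a universal constant $C$ such that for all $\epsilon\in(0,1)$ and $m\ge CL$, there is an $(n,m)$-tester with $n\le CL^{12}\,n^*$.*

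The tester follows a random subset of the strata. Within each one, it converts pairs of observations into samples from $P_z$ or from $Q_z$ and compares the two laws. If a stratum is sparsely sampled, the tester stores a few samples and waits for them to recur. If it is densely sampled, the tester keeps a linear sketch.

Coincidences in common rows and columns must be discounted, but the marginals may not fit in memory. The tester therefore chooses the stored samples first, and then counts only their rows and columns. We have not tried to optimize the power of $L$.

### 3.2 Can any tester do better?

**Theorem 2.** *There are universal constants $c,\epsilon_0>0$ such that for all $\epsilon\le\epsilon_0$ and $m\ge L$, every $(n,m)$-tester satisfies $n\ge c\,n^*$.*

The four terms of each rate correspond to four ways of hiding dependence. In the first, the dependent strata rarely receive the four samples needed to expose them. In the second, coincidences are masked by heavy rows and heavy columns, and in the third by heavy rows alone. In the fourth, they are masked by ordinary sampling noise.

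**Corollary 1.** *Let $\epsilon\le\epsilon_0$.*

*(a) With unlimited memory, the sample complexity of testing conditional independence is $\Theta(n_\infty)$ for all $a\ge b\ge2$ and $k\ge1$.*

*(b) If $K\ge1$ and $m\ge L$, then every $(n,m)$-tester with $n\le Kn_\infty$ has $m\ge cK^{-8}\epsilon^2n_\infty$.*

### 3.3 Some special cases

At fixed accuracy, Theorems 1 and 2 give the following rates.

| Alphabets | Sample complexity, up to logarithms |
|---|---|
| $a=b=2$ | $k/m^{1/6}+k^{6/7}$ |
| $k=1$ (independence) | $ab/m+a\sqrt{b/m}+a^{2/3}b^{1/3}$ |
| $a=b=k$ | $k^3/m+k^{7/3}/m^{1/3}+k^{7/4}$ |

When $\epsilon$ varies, the binary case has three regimes. The rate $n_{\rm mem}$ is of order $k/(\epsilon^2\sqrt m)$ for $m\le\epsilon^{-8/3}$, of order $k/(\epsilon m^{1/8})$ for $\epsilon^{-8/3}\le m\le\epsilon^{-8}$, and of order $k/(\epsilon^{4/3}m^{1/6})$ for larger $m$.

## 4 Proofs

Both theorems use an implicit description of $n^*$. For $\lambda>0$, let
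$$\Phi(\lambda)=\lambda\,(\lambda\wedge a)(\lambda\wedge b)(1\vee\lambda/D).$$
With $\lambda=n/k$, define
$$I_1(n)=\frac{(m\wedge n\wedge k)\,\epsilon^8(\lambda^6\vee\lambda^8)}{D^2},\qquad I_2(n)=\frac{(m\wedge n\wedge kD)\,\epsilon^4\,\Phi(\lambda)}{D^2}.\tag{4}$$
For $i=1,2$, the ratio $I_i(n)/n$ is nondecreasing and $I_i(n)/n^8$ is nonincreasing. Appendix B verifies that $n^*$ is the smallest real $n$ with $I_1(n)\wedge I_2(n)\ge1$.

### 4.1 Proof of Theorem 1

We begin with a statistic for a single stratum. It builds on the flattening method of [DK16, CDKS18], the bipartite collision count of [DGKR19], and the sketch of [AMS99]. Let $P$ be a distribution on $[a]\times[b]$, let $Q$ be the product of its marginals, and put $d=d_{\rm TV}(P,Q)$.

**Lemma 1.** *Let $\mu$ and $j\le\mu\wedge D$ be positive integers, and put $\nu=\mu^2/\Phi(\mu)$. A streaming procedure can read $6\mu-2$ samples from $P$, use $O(j\log(\mu D))$ bits, and return a number $T$ with the following property. There are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable $\xi\ge0$ with $\mathbb E\xi\le j\nu$ such that $e=\mathbb E[T\mid\mathcal G]$ vanishes if $d=0$, and*
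$$e\ge\frac{j\mu d^2}{10D},\qquad \mathbb E[T^2\mid\mathcal G]\le C(e^2+e+\xi).$$

The lemma is proved in Section 4.1.1. We call one execution of this procedure a *block*.

**The tester.** Pad $k$ to a power of two. We use large constants $C_1,C_2,C_3$, chosen in this order; the constants hidden in $\gtrsim$ do not depend on them. Put $\epsilon'=c\epsilon/L^2$, and let $W\ge1$ be a power of two of order $m/L$. Let $n$ be the smallest power of two such that $I_1(n)\wedge I_2(n)\ge C_3$, where throughout this proof $I_1$ and $I_2$ are evaluated with $(\epsilon',W)$ in place of $(\epsilon,m)$.

By (2) and (3), we have $n=O(L^9n^*)$ and $\log n=O(L)$. With $\lambda=n/k$, the inequality $I_2(n)\ge C_3$ and the formulas in Appendix B give
$$W\lambda\epsilon'^2\ge\sqrt{C_3}\,D,\qquad n\epsilon'^2\ge\sqrt{C_3\,kD}.\tag{5}$$

A *run* has two parameters $\mu,\ell\in[1,n]$, both powers of two. Put
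$$h=\frac{W}{n\wedge k},\qquad\rho=h\wedge1,\qquad j=(h\vee1)\wedge\mu\wedge D.$$
The run consists of $\ell$ independent rounds, each of the following form.

1. Select each stratum with probability $\rho$, using a pairwise independent hash function.
2. Read $\mathrm{Poi}(n/\ell)$ samples. Each selected stratum executes one block on its first $6\mu-2$ samples.
3. Discard unfinished blocks. Discard the whole round if more than $3\rho(n\wedge k)$ selected strata appear in it.

Let $R$ be the number of blocks kept in the run, and let $\Sigma$ be the sum of their outputs. The run *raises an alarm* if $\Sigma>C_1\sqrt{Rj\nu}$. Since $\rho j\le h$, it uses $O(WL)$ bits, which is at most $m$ if the constant in $W$ is small enough.

Which blocks are kept depends only on the hash functions and on the strata of the samples. Given these, the blocks are independent. Under conditional independence, Lemma 1 and Chebyshev's inequality therefore bound the alarm probability by $C/C_1^2$.

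We show below that if $p$ is $\epsilon$-far, then some pair $(\mu,\ell)$ has alarm probability at least a constant $c_*$ that does not depend on $C_1$. Choose $C_1$ so that $C/C_1^2\le c_*/4$. Repeat each of the $O(L^2)$ runs $O(L)$ times, and reject if some alarm frequency exceeds $c_*/2$. By Hoeffding's inequality, this test errs with probability at most $1/10$. It reads $O(L^3n)$ samples in expectation. Stopping it at ten times this expectation proves the theorem.

**A sufficient condition for an alarm.** Suppose that $p$ is $\epsilon$-far. Strata with $w_z<\epsilon/(4k)$ or $d_z<\epsilon/4$ contribute at most $\epsilon/2$ to (1). Group the others dyadically by $w_z$ and $d_z$. This yields $K$ *relevant* strata with $w_z\ge w$ and $d_z\ge d$, where $Kwd=\epsilon'$ after lowering $w$ if necessary. Since $Kw\le1$, we have $d\ge\epsilon'$. Put
$$\tau=nw,\qquad e_0=\frac{j\mu d^2}{10D},\qquad \bar R=\rho\,\big(k\ell\wedge n/\mu\big),$$
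and note that $\mathbb ER\le\bar R$. Let $G$ be the expected number of finished relevant blocks, ignoring the rule for discarding rounds. We claim that it suffices to have
$$\text{(i) } G\ge\tfrac12,\qquad\text{(ii) } Ge_0\ge C_2,\qquad\text{(iii) } (Ge_0)^2\ge C_2^2\,\bar Rj\nu.$$

Given that a particular block finishes, the expected number of other selected strata that appear in its round is at most $\rho(n\wedge k)$, by pairwise independence. Since $\rho(n\wedge k)\ge1$, Markov's inequality shows that the block is kept with probability at least $1/2$. The number of kept relevant blocks thus has mean at least $G/2$ and second moment at most $G+G^2$. By (i) and the Paley–Zygmund inequality, it is at least $G/4$ with probability at least $1/48$.

By Markov's inequality, with probability at least $1/100$ this event holds together with $R\le200\bar R$ and $\sum\xi\le200\bar Rj\nu$. Condition on the hash functions, the strata of the samples, and the $\sigma$-fields of all blocks. On the event just described, the conditional mean $\bar\Sigma$ of $\Sigma$ is at least $Ge_0/4$. For large $C_2$, condition (iii) makes $\bar\Sigma/2$ exceed the alarm threshold. Conditions (ii) and (iii), with Lemma 1, bound the conditional second moment of $\Sigma$ by $C\bar\Sigma^2$. A second use of the Paley–Zygmund inequality proves the claim.

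It remains to choose $(\mu,\ell)$. We use $K\tau d=n\epsilon'$ in each case.

**Case 1: $\tau<12$.** Take $\mu=\ell=1$, so that $j=\nu=1$ and a block needs four samples. Then $G\gtrsim\rho K\tau^4$, and
$$K\tau^4d^2=\frac{(n\epsilon')^4}{K^3d^2}\ge k\lambda^4\epsilon'^4.$$
Hence $(Ge_0)^2/\bar R\gtrsim I_1(n)\ge C_3$, which gives (iii). Since $\bar R\ge1$ and $e_0\le1$, conditions (i) and (ii) follow.

**Case 2: $\tau\ge12$, and either $\rho=1$ or $\tau\le24D/d^2$.** Take $\ell=1$ and $\mu\in(\tau/24,\tau/12]$. A selected relevant stratum finishes its block with probability at least $1/2$, so $G\ge\rho K/2$. Using $\rho j\ge(W/k)\wedge\mu\wedge D$ and (5), we obtain
$$Ge_0\gtrsim\frac{\rho jK\tau d^2}{D}\gtrsim\min\left\{\frac{W\lambda\epsilon'^2}{D},\ \frac{n^2\epsilon'^2}{kD},\ n\epsilon'^2\right\}\ge\sqrt{C_3}.$$
This gives (ii). Condition (i) is immediate if $\rho=1$. Otherwise $j=1$ and $e_0\le1$, so it follows from (ii).

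For (iii), put $\alpha=k/K\ge1$ and $\beta=d/\epsilon'\ge1$. Then $\tau=\lambda\alpha/\beta$ and $\bar R\le24\rho K(\alpha\wedge\beta)$. With $J(t)=\big((W/k)\wedge t\wedge D\big)\Phi(t)$, we have
$$\frac{(Ge_0)^2}{\bar Rj\nu}\gtrsim\frac{k\epsilon'^4}{D^2}\cdot\frac{\beta^4J(\lambda\alpha/\beta)}{\alpha(\alpha\wedge\beta)}.$$
The ratio $J(t)/t$ is nondecreasing and $J(t)/t^4$ is nonincreasing. The last fraction is therefore at least $\beta^2J(\lambda)$ if $\alpha\ge\beta$, and at least $\alpha^2J(\lambda)$ otherwise. In both cases the right side is at least $I_2(n)\ge C_3$.

**Case 3: $\rho<1$ and $\tau>24D/d^2$.** Take $\mu\in[D/d^2,2D/d^2)$ and $\ell\in(\tau/(24\mu),\tau/(12\mu)]$. Then $j=\nu=1$, $e_0\ge1/10$ and $G\gtrsim\rho K\tau/\mu$. With $\beta=d/\epsilon'$, this gives
$$G\gtrsim\bar R/\beta\qquad\text{and}\qquad G\gtrsim\frac{W\lambda\epsilon'd}{D}\ge\sqrt{C_3}\,\beta.$$
All three conditions follow. $\square$

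#### 4.1.1 Proof of Lemma 1

Two samples $(x,y),(x',y')$ and a fair coin produce a *signed sample* $(u,\sigma)$, equal to $((x,y),+1)$ or to $((x,y'),-1)$. Put $S=(P+Q)/2$ and $\Delta=(P-Q)/2$. The cell $u$ has law $S$, and $\mathbb E[\sigma\mid u]=\Delta_u/S_u$. Moreover $\|\Delta\|_1=d$ and $S_u^2\le2Q_u^2+2\Delta_u^2$. We omit cells with $S_u=0$. We also use the elementary bound
$$\mathbb E\,\frac1{1+\mathrm{Bin}(t-1,q)}\le\frac1{tq}.\tag{6}$$

**The case $\mu\le D$.** Put $a'=\mu\wedge a$ and $b'=\mu\wedge b$, so that $\nu=\mu/(a'b')$. The procedure has three steps.

1. Store $j$ signed samples $(u_i,\sigma_i)$ in $j$ slots.
2. Let $n_x$ count row $x$ among $a'-1$ new samples, and let $n'_y$ count column $y$ among $b'-1$ further samples. Define $\omega_{(x,y)}=1/((1+n_x)(1+n'_y))$. Only the weights of the stored cells are computed.
3. Read $\mu$ signed samples. Whenever one falls in cell $u_i$, slot $i$ accepts it with probability $\omega_{u_i}$, independently of everything else. Let $\sigma_i'$ be the first sign that slot $i$ accepts, or zero if there is none.

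Return $T=\sum_i\sigma_i\sigma_i'$. At most $6\mu-2$ samples are used, and any others are skipped.

Let $\mathcal G$ be generated by the samples of step 2, and condition on it. Put
$$\pi_u=1-(1-\omega_uS_u)^\mu,\qquad e_u=\frac{\pi_u\Delta_u^2}{S_u},\qquad\bar e=\sum_ue_u,\qquad q=\mu\sum_u\omega_uQ_u^2.$$
Then $\frac12(1\wedge\mu\omega_uS_u)\le\pi_u\le1\wedge\mu\omega_uS_u$, and $e=j\bar e$. Since $\sum_u1/\omega_u\le4D$, the Cauchy–Schwarz inequality gives
$$d^2\le\bar e\sum_u\frac{S_u}{\pi_u}\le2\bar e\Big(1+\frac{4D}\mu\Big)\le\frac{10D\bar e}{\mu}.$$
This is the required bound on the mean. Each diagonal term of $T^2$ has expectation $\sum_uS_u\pi_u\le2\bar e+2q$.

For the cross terms, condition also on the signed samples $(v_t,s_t)$ of step 3. The products $\sigma_i\sigma_i'$ are then independent, with common mean
$$U=\sum_{t\le\mu}s_t\,\Delta_{v_t}\,\omega_{v_t}(1-\omega_{v_t})^{N_{v_t}(t-1)},$$
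where $N_u(t)$ counts cell $u$ among $v_1,\dots,v_t$. Each cross term therefore has expectation $\mathbb EU^2$.

Let $Z_u=\sum_{t\le\mu}(1-\omega_u)^{N_u(t-1)}$. This is a conditional expectation of $\mu\wedge\mathrm{Geom}(\omega_uS_u)$, so
$$\mathbb EZ_u=\frac{\pi_u}{\omega_uS_u},\qquad(\mathbb EZ_u^2)^{1/2}\le\mu\wedge\frac{\sqrt2}{\omega_uS_u}\le\frac{3\pi_u}{\omega_uS_u}.$$
The predictable part of $U$ is $\sum_u\omega_u\Delta_u^2Z_u$, whose $L^2$ norm is at most $3\bar e$. The martingale part has second moment at most
$$\sum_u\omega_u^2S_u\Delta_u^2\,\mathbb EZ_u=\sum_ue_u\,\omega_uS_u.$$
If $\mu\omega_uS_u\le1$, the summand is at most $e_u/\mu$. Otherwise $\pi_u\ge1/2$, and $Q_u\le2S_u$ gives $\omega_uS_u\le4e_u+4\omega_uQ_u$. The summand is then at most $6e_u^2+2\omega_u^2Q_u^2$.

Altogether, $\mathbb EU^2\le C(\bar e^2+(\bar e+q)/\mu)$. Since $j\le\mu$, the second moment bound holds with $\xi=jq$. Inequality (6) gives $\mathbb E\xi\le j\nu$.

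**The case $\mu>D$.** Here $\nu=1$. Store $j-1$ samples from $Q$, each made from two samples of $P$, and let them generate $\mathcal G$. If cell $u$ occurs $n_u$ times among them, split it into $1+n_u$ copies, and send each later occurrence to a uniformly random copy. We keep the names $Q,S,\Delta$ on the new domain. It has at most $2D$ elements, we still have $\|\Delta\|_1=d$, and $\mathbb E\|Q\|^2\le1/j$ by (6).

Let $V$ and $V'$ be the signed count vectors of two sets of $\mu$ signed samples. Let $g_1,\dots,g_j$ be independent sign vectors, each with four-wise independent entries. Return
$$T=\frac1\mu\sum_{i\le j}\langle g_i,V\rangle\langle g_i,V'\rangle.$$
Besides the stored samples, this needs only $j$ seeds and $2j$ counters.

Given $\mathcal G$, the mean is $e=j\mu\|\Delta\|^2\ge j\mu d^2/(2D)$. Given also $V$ and $V'$, each summand has mean $\langle V,V'\rangle$ and variance at most $2\|V\|^2\|V'\|^2$. Using $\mathbb E[VV^\top\mid\mathcal G]=\mu(\mu-1)\Delta\Delta^\top+\mu\,\mathrm{diag}(S)$, we obtain
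$$\mathbb E[T^2\mid\mathcal G]\le2j^2\big(\mu^2\|\Delta\|^4+\|S\|^2\big)+4j\big(\mu^2\|\Delta\|^4+1\big)\le6e^2+4e+4j^2\|Q\|^2+4j.$$
Taking $\xi=(j^2\|Q\|^2+j)/2$ finishes the proof. $\square$

### 4.2 Proof of Theorem 2

By deleting rows and columns, we may assume that $a$ and $b$ are powers of two; this changes $n^*$ by a constant factor. Consider an $(n,m)$-tester with $n\le n^*$, as otherwise there is nothing to prove. A majority vote reduces its error probability to a small constant $\delta$, using $n'=O(n)$ samples.

Fix the seed, and add the time index to the memory. We obtain a deterministic automaton that ignores its input after $n'$ symbols. The logarithm of its number of states is $O(m+\log n')=O(m)$.

Choose $\bar n=O(n')$, at least a large constant times $n'$, so that $\lambda=\bar n/k$ is an integer power of two (possibly less than one). Given an array $r$ of nonnegative rates indexed by cells $u=(x,y,z)$, let $N_u(t)$, $t\in[0,1]$, be independent Poisson processes with rates $r_u$. We feed their arrivals to the automaton, which then sees i.i.d. samples from $r/\|r\|_1$. Let $M_t$ be its state at time $t$. Let $f(M_1)$ indicate that it has read $n'$ symbols and rejected, and put $F(r)=\mathbb E_rf(M_1)$.

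**Reduction to two priors.** Let $s\in(0,1/2]$. Tile each stratum with $2\times2$ submatrices. Call a tile a *checkerboard* if both diagonal entries exceed both off-diagonal entries by at least $s\lambda/D$. We call a pair of null and alternative priors on $r$ *admissible* if the following conditions hold with universal constants.

- Under the null prior, every slice of $r$ has rank at most one.
- Under both priors, $\|r\|_1\ge\bar n/2$ almost surely, and $\mathbb E\|r\|_1\le C\bar n$.
- Under the alternative prior, the expected number of checkerboards is at least $ckD$.

A nonnegative matrix at $\ell_1$ distance less than $s\lambda/(2D)$ from a checkerboard has positive determinant. There are only $kD/4$ tiles, so under the alternative prior a constant fraction of them are checkerboards with constant probability. Applying Markov's inequality to $\|r\|_1$, we conclude that $r/\|r\|_1$ is $c_1s$-far with probability at least $c_0$, for universal $c_0,c_1>0$.

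Take $s=\epsilon/c_1$, which is at most $1/2$ when $\epsilon\le\epsilon_0$. If $\delta$ is small enough and $\bar n/n'$ is large enough, then some value of the seed satisfies
$$\Gamma:=\mathbb E_{\rm alt}F(r)-\mathbb E_{\rm null}F(r)\ge c_0/2.\tag{7}$$

**Lemma 2.** *If $\lambda\ge1$, there is an admissible pair for which $\Gamma^2\le CI_2(\bar n)$ for every seed.*

**Lemma 3.** *If $k\ge2$ and $s\lambda\le1$, there is an admissible pair for which $\Gamma^2\le CI_1(\bar n)$ for every seed.*

These lemmas imply the theorem as follows. If $\lambda<1$, then $k\ge2$, so Lemma 3 and (7) give $I_1(\bar n)\ge c$. In this range $I_2(\bar n)\ge I_1(\bar n)$.

If $\lambda\ge1$, then Lemma 2 and the bound $\Phi(\lambda)\le\lambda^3$ give
$$c\le I_2(\bar n)\le\frac{(m\wedge k)(\epsilon\lambda)^4}{D^2}=\frac{I_1(\bar n)}{(\epsilon\lambda)^4}.\tag{8}$$
If $k=1$, then (8) forces $\epsilon\lambda\gtrsim1$, and the same is true if $s\lambda>1$. In these two cases (8) yields $I_1(\bar n)\gtrsim1$. In the remaining case Lemma 3 does so.

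Thus $I_1(\bar n)\wedge I_2(\bar n)\gtrsim1$ in all cases. Since $I_i(n)/n$ is nondecreasing, $\bar n\gtrsim n^*$. $\square$

#### 4.2.1 A variance inequality for automata

Fix the rates. For a random vector $V$, define
$$\mathcal E_t(V)=\mathbb E\,\big\|\mathbb E[V\mid M_t]\big\|^2\le\mathbb E\|V\|^2.$$
For a scalar $\Xi$, we have $|\mathbb E f(M_1)\Xi|\le\mathcal E_1(\Xi)^{1/2}$. If $\Xi$ is a function of the counts $N(T)$, let $\Xi_t=\mathbb E[\Xi\mid N(t)]$ for $t\le T$. Let $\nabla_v\Xi_t$ be the change in this function when $N_v(t)$ is increased by one.

**Lemma 4.**

*(a) If $\Xi$ is a centered function of $N(T)$ with at most exponential growth, then*
$$\mathcal E_T(\Xi)\le\int_0^T\sum_vr_v\,\mathcal E_t(\nabla_v\Xi_t)\,dt.$$

*(b) If $V$ is $\sigma^2$-sub-Gaussian, then $\mathcal E_t(V)\le C\sigma^2m$.*

*(c) If $r_u\le2\theta$ for all $u$, then $\mathcal E_t(N(t)-tr)\le C(1+\theta)m$.*

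Part (a) combines the law of total variance for value functions, familiar from Markov decision processes [AMK13], with the covariance identity for Poisson processes [LP17]. It plays the role of the one-step information bound in [DGKR19]. Part (b) is standard; see, for example, [HÖW18].

*Proof.* (a) Let $g(M_T)=\mathbb E[\Xi\mid M_T]$. Define the value function $V_t(\sigma)$ as the expectation of $g(M_T)$ when the automaton is started in state $\sigma$ at time $t$. Let $\nabla_vV_t$ be the change in $V_t(M_t)$ caused by reading $v$.

The martingales $V_t(M_t)$ and $\Xi_t$ are the integrals of their jump sizes against the compensated processes $N_v(t)-r_vt$. The isometry for these integrals gives
$$\mathbb E[g\,\Xi]=\int_0^T\sum_vr_v\,\mathbb E[\nabla_vV_t\,\nabla_v\Xi_t]\,dt,\qquad\mathbb Eg^2=\int_0^T\sum_vr_v\,\mathbb E(\nabla_vV_t)^2\,dt.$$
Both left sides equal $\mathcal E_T(\Xi)$. Since $\nabla_vV_t$ is a function of $M_t$ alone, we may replace $\nabla_v\Xi_t$ by its conditional expectation given $M_t$. The Cauchy–Schwarz inequality now proves (a).

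(b) For an event $A$, Jensen's inequality gives
$$\langle h,\mathbb E[V\mid A]\rangle\le\log(1/\mathbb P(A))+\sigma^2\|h\|^2/2.$$
Optimizing over $h$ yields $\|\mathbb E[V\mid A]\|^2\le2\sigma^2\log(1/\mathbb P(A))$. Now average over the values of $M_t$, whose entropy is $O(m)$.

(c) For a cell with $\mu=tr_u>0$, write $N=N_u(t)$, $\ell=\lceil2\mu\rceil$ and $g_u=N\wedge\ell$. Put $\beta_u=1/\mathbb P(N<\ell)\in[1,2]$, and define $h_u$ by
$$N-\mu=\beta_u(g_u-\mathbb Eg_u)+h_u.$$
We have $|g_u-\mu|\le|N-\mu|\wedge(\mu+1)$. By Bernstein's inequality for Poisson variables, the first term is $C(1+\theta)$-sub-Gaussian. These terms are independent across cells, so (b) applies to them.

The increments of $h_u$ as a function of $N$ are $1-\beta_u\mathbf 1\{N<\ell\}$. They are centered and lie in $[-1,1]$. At every earlier time $t'$, the vector $(\nabla_u(h_u)_{t'})_u$ is therefore $1$-sub-Gaussian. Parts (a) and (b) give $\sum_u\mathcal E_t(h_u)\le C\theta m$. $\square$

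#### 4.2.2 Proof of Lemma 2

We perturb cells at random, as in [Pan08], and hide the perturbation among heavy rows and columns, as in [DK16, CDKS18]. Put $\theta=\lambda/D$. Let the $\zeta_u$ be i.i.d. uniform on $[-1,1]$. For $\gamma\in[0,s]$, define
$$r_u=\theta\,\alpha_{xz}\beta_{yz}\,(1+\gamma\zeta_u\chi_u),\qquad\chi_u=\mathbf 1\{\alpha_{xz}=\beta_{yz}=1\}.$$
The weights are chosen independently in each stratum, as follows.

- If $\lambda>a$, all row weights equal $1$.
- If $\lambda\le a$, divide the rows into $\lambda$ equal groups, and *mark* each group independently with probability $1/2$. Rows in unmarked groups have weight $1$. In a marked group, a uniformly chosen *leader* has weight $4a/\lambda$, and the other rows have weight $2$.
- Column weights are chosen independently by the same rules, with $b$ in place of $a$.

The null prior is $\gamma=0$ and the alternative is $\gamma=s$. We have $\bar n/2\le\|r\|_1\le36\bar n$. At $\gamma=s$, each tile is a checkerboard with probability at least $2^{-4}4^{-4}$. The pair is therefore admissible.

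Write $\partial_u$ for the derivative in the rate of cell $u$, and put $c_u=(1-\zeta_u^2)/2$. Integration by parts in $\zeta_u$ gives
$$\frac{d}{d\gamma}\mathbb EF(r)=\gamma\theta^2\sum_u\mathbb E\big[\chi_uc_u\,\partial_u^2F(r)\big].\tag{9}$$

We express second derivatives through likelihood ratios. Under fixed rates $r$, the likelihood ratio of rates $r'$ is the martingale
$$\Lambda_t(r')=\prod_v(r'_v/r_v)^{N_v(t)}\,e^{t(r_v-r'_v)}.$$
Given an array $r^{(u)}$, define the centered martingales
$$\Theta_{u,t}=\partial_u\Lambda_t(r^{(u)}),\qquad\Psi_{u,t}=\partial_u^2\Lambda_t(r^{(u)}).$$
Then $\partial_u^2F(r^{(u)})=\mathbb E_r[f\,\Psi_{u,1}]$. An arrival at $v$ multiplies $\Lambda_t(r')$ by $r'_v/r_v$, so
$$\nabla_v\Psi_{u,t}=\Big(\frac{r_v^{(u)}}{r_v}-1\Big)\Psi_{u,t}+\mathbf 1\{v=u\}\,\frac2{r_u}\,\Theta_{u,t}.\tag{10}$$

**The case $\lambda>a$.** Condition on $\zeta$ and take $r^{(u)}=r$. The first term of (10) vanishes, $\Theta_{u,t}=(N_u(t)-tr_u)/r_u$, and $r_u\in[\theta/2,2\theta]$. Parts (a) and (c) of Lemma 4, together with $\mathbb E\|N(t)-tr\|^2\le2\bar n$, give
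$$\mathcal E_1\Big(\sum_uc_u\Psi_{u,1}\Big)\le C\theta^{-3}\big((1+\theta)m\wedge\bar n\big).$$
Integrating (9), we find $\Gamma^2\le C\epsilon^4\theta\,((1+\theta)m\wedge\bar n)\le CI_2(\bar n)$.

**The case $1\le\lambda\le a$.** Put $B=\lambda\wedge b$, so that $\Phi(\lambda)=\lambda^2B$. Call a cell a *leader* if its row and its column are leaders. When $\lambda>b$, every column counts as a leader. Call the set of cells in a row group or a column group a *band*; there are no column bands when $\lambda>b$. Each band has total rate at most $36$, and each leader cell has rate in $[4/B,16/B]$.

For a leader cell $u$, let $r^{(u)}$ be the array obtained by unmarking the groups that contain $u$, with $\zeta$ unchanged. Then $r^{(u)}\le r$ entrywise, the two arrays agree outside the bands through $u$, and $r^{(u)}_u\le r_u/2$.

The law of $(r,\zeta)$ given $\chi_u=1$ equals the law of $(r^{(u)},\zeta)$ given that $u$ is a leader. The probabilities of these two events have ratio $1/(\theta B)$. We can therefore rewrite (9) as
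$$\frac d{d\gamma}\mathbb EF(r)=\frac{\gamma\theta}B\,\mathbb E\Big[f\sum_{u\text{ leader}}c_u\Psi_{u,1}\Big].\tag{11}$$
From now on we condition on the weights and on $\zeta$, and $u$ ranges over leader cells. We first show that
$$\sum_u\mathcal E_t(\Theta_{u,t})\le CB^2(m\wedge\bar n).\tag{12}$$

The exponential factors in $\Lambda_t(r^{(u)})$ multiply to at most $e^{72}$, and $N2^{1-N}\le1$ for integers $N\ge1$. Hence
$$|\Theta_{u,t}|\le C\big(B\,\mathbf 1\{N_u(t)\ge1\}+1\big).\tag{13}$$
It follows that $\mathbb E\Theta_{u,t}^2\le CB$. There are at most $\bar nB$ leader cells, which proves the bound $CB^2\bar n$ in (12).

For the bound $CB^2m$, divide the leader cells into classes: by stratum if $\lambda\le b$, and by row band otherwise. Different classes depend on disjoint sets of Poisson processes, and each class has at most $B^2$ cells. For a vector $h$ supported on one class, (13) gives
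$$|\langle h,\Theta_t\rangle|\le C\sum_u|h_u|\big(B\,\mathbf 1\{N_u(t)\ge1\}+1\big).$$
The right side has mean at most $C\|h\|_1\le CB\|h\|$. By Hoeffding's inequality, it has Gaussian tails at scale $B\|h\|$. Since $\langle h,\Theta_t\rangle$ is centered, it is $CB^2\|h\|^2$-sub-Gaussian. By independence of the classes, the whole vector $\Theta_t$ is $CB^2$-sub-Gaussian, and Lemma 4(b) completes the proof of (12).

It remains to control the first term of (10), which couples leaders that share a band. For a set $A$ of leader cells, write $\Psi_{A,t}=\sum_{u\in A}c_u\Psi_{u,t}$. Consider four partitions of the leader cells: into singletons, into rows $(x,z)$, into columns $(y,z)$, and into a single set. This family is closed under common refinement. Let $\mathcal V(t)$ be the sum of $\mathcal E_t(\Psi_{A,t})$ over all parts $A$ of all four partitions.

For any cell $v$, let $\mathrm{row}(v)$ and $\mathrm{col}(v)$ be the sets of leader cells in its row band and its column band, with $\mathrm{col}(v)=\emptyset$ if $\lambda>b$. The rate of $v$ depends only on $\zeta_v$ and on the groups that contain $v$. So $r_v^{(u)}/r_v\in[0,1]$ depends on $u$ only through membership in these two sets, and it equals $1$ outside them. By (10), there are deterministic coefficients $\kappa_{v1},\kappa_{v2},\kappa_{v3}\in[-2,2]$ such that
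$$\nabla_v\Psi_A=\kappa_{v1}\Psi_{A\cap\mathrm{row}(v)}+\kappa_{v2}\Psi_{A\cap\mathrm{col}(v)}+\kappa_{v3}\Psi_{A\cap\mathrm{row}(v)\cap\mathrm{col}(v)}+\mathbf 1\{v\in A\}\frac{2c_v}{r_v}\Theta_v.$$

Apply Lemma 4(a) to each $\Psi_A$ and sum. Each nonempty intersection above is again a part of one of the four partitions. For a fixed partition and a fixed one of the three terms, a given intersection arises from only one $A$, and only from cells $v$ in one band. These cells have total rate at most $36$. Using (12) for the last term, we obtain
$$\mathcal V(t)\le C\int_0^t\mathcal V(t')\,dt'+CB^3(m\wedge\bar n).$$
Grönwall's inequality gives $\mathcal V(1)\le CB^3(m\wedge\bar n)$. The sum over all leaders is one of the parts, so integrating (11) yields
$$\Gamma^2\le C\epsilon^4\theta^2B\,(m\wedge\bar n)=CI_2(\bar n).\qquad\square$$

#### 4.2.3 Proof of Lemma 3

Put $\tau=s\lambda\le1$ and $\kappa=1\wedge\lambda$. The dependent strata will have rate about $\tau$. As in the binary construction of [CDKS18], we match moments up to order three. For general alphabets, we do so with corrections built from $2\times2$ matrices, whose entries we index by $\{0,1\}^2$.

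**Lemma 5.** *There are finitely supported nonnegative measures $\pi_0,\pi_1$ on $[0,1]^{2\times2}$, with $\pi_0$ supported on singular matrices, such that as $H\to0$,*
$$\int e^{\langle A,H\rangle}\,d(\pi_0-\pi_1)(A)=\tfrac12H_{11}^2(1+H_{00})+O(\|H\|^4).$$

The proof is in Appendix A. Setting $H=0$ shows that the two measures have the same mass $C_0$. Put $p_0=1/(2+2C_0)$.

In this proof, $u=(x,y)$ and $v$ denote cells within one stratum. Let $\phi_0$ and $\phi_0'$ be the uniform distributions on rows and on columns. Let $\phi_1$ and $\phi_1'$ be the point masses at $x$ and at $y$. Define the $a\times b$ matrix
$$R_u(A)=\sum_{i,j\in\{0,1\}}A_{ij}\,\phi_i\otimes\phi_j'.$$
It has rank at most one when $A$ is singular. Let $\bar R_u$ be its value when every entry of $A$ equals $2$. Then $\bar R_u$ has total rate $8$, every entry is at least $2/D$, and the entry at $u$ is at least $2$.

**The priors.** Stratum $k$ consists of one cell with rate $\bar n$. For $\gamma\in[0,1]$, the other strata are drawn independently from the following mixture.

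- With probability $p_0$, the rates are $\tau(1+\zeta_v)/D$. The $\zeta_v$ are i.i.d., equal to $\pm1$ with probability $\gamma/2$ each, and zero otherwise.
- With probability $p_0C_0/D$, the rates are $\tau R_u(A)$, with $u$ uniform and $A\sim((1-\gamma)\pi_0+\gamma\pi_1)/C_0$.
- With probability $\kappa/2$, the rates are $\bar R_u$, with $u$ uniform. We call such a stratum *heavy*.
- Otherwise, the rates are zero.

The null prior is $\gamma=0$ and the alternative is $\gamma=1$. The expected total rate is $\bar n+O(k\tau+k\kappa)=O(\bar n)$. At $\gamma=1$, each tile outside stratum $k$ is a checkerboard with probability at least $p_0/16$. The pair is therefore admissible.

**The derivative in $\gamma$.** The law of the counts in one stratum has derivative $p_0\sum_u\eta_u$, where the signed measure $\eta_u$ has generating function
$$\begin{aligned}\int\prod_v(1+h_v)^{N_v}\,d\eta_u={}&e^{\tau H_{00}}\Big(\cosh\frac{\tau h_u}D-1\Big)\prod_{v\ne u}\Big(1-\gamma+\gamma\cosh\frac{\tau h_v}D\Big)\\&-\frac1{D^2}\int e^{\tau\langle A,H\rangle}\,d(\pi_0-\pi_1)(A).\end{aligned}$$
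Here $H_{ij}=\langle\phi_i\otimes\phi_j',h\rangle$, so that $H_{11}=h_u$. By Lemma 5, the right side is an entire function of $\tau h$ with no terms of degree at most three. Thus $\eta_u$ has zero mass and zero first moments. Moreover, for each count vector $N$, the ratio
$$\psi_u(N)=\eta_u(\{N\})\big/\mathbb P_{\bar R_u}(N)$$
is an entire function of $\tau$ with a zero of order at least four at $\tau=0$.

We bound this ratio for complex $|\tau|\le1$. For complex rates $r'$ with $|r'|\le\bar R_u$ entrywise, the likelihood ratio of $r'$ with respect to $\bar R_u$ has modulus at most $e^{16}$. The second term of $\eta_u$ therefore contributes $O(D^{-2})$.

The first term is an average of second differences of this likelihood ratio in the coordinate $r'_u$, at the points $0,\tau/D,2\tau/D$. The likelihood ratio is bounded on the disc $|r_u'|\le2$, and $D\ge4$. By Cauchy's estimate, this term also contributes $O(D^{-2})$. The Schwarz lemma now gives
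$$\|\psi_u\|_\infty\le C\tau^4/D^2.$$

Given the counts, the arrival times are uniform whatever the rates. A stratum is heavy with index $u$ with probability $\kappa/(2D)$. Writing $u_z$ for the index of a heavy stratum and $N_z$ for its counts, we obtain
$$\frac d{d\gamma}\mathbb EF(r)=\frac{2p_0D}\kappa\,\mathbb E\Big[f\sum_{z\text{ heavy}}\psi_{u_z}(N_z)\Big].\tag{14}$$

Condition on the types and rates of all strata, and call the last sum $\Xi$. It is centered because $\eta_u$ has zero mass. Consider the vector $(\sqrt{r_v}\,\nabla_v\Xi_t)_v$, indexed by the cells of the heavy strata. Its restrictions to different strata are independent, and each has norm at most $C\tau^4/D^2$. It is also centered, since
$$\mathbb E\big[\psi_u(N+\mathbf e_v)-\psi_u(N)\big]=\mathbb E\big[(N_v/r_v-1)\,\psi_u(N)\big]=0,$$
where $\mathbf e_v$ is a coordinate vector. By Hoeffding's lemma and parts (a) and (b) of Lemma 4,
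$$\mathcal E_1(\Xi)\le C\tau^8D^{-4}\big(m\wedge\#\{\text{heavy strata}\}\big).$$
The expected number of heavy strata is at most $\kappa k=\bar n\wedge k$. Integrating (14) and applying Jensen's inequality, we conclude that
$$\Gamma^2\le\frac{C\tau^8(m\wedge\bar n\wedge k)}{\kappa^2D^2}\le CI_1(\bar n).\qquad\square$$

### 4.3 Proof of Corollary 1

Any test on $n$ samples can be run with finite memory, so Theorem 2 gives the lower bound in part (a). The upper bound is the general-alphabet theorem of [CDKS18], which states that $O(n_\infty)$ samples suffice.

For part (b), Theorem 2 gives $n^*\le CKn_\infty$. Since $I_i(n)/n^8$ is nonincreasing, $I_i(n_\infty)\ge cK^{-8}$ for $i=1,2$. When $m$ is replaced by $\infty$, both quantities are at least $1$ and one of them equals $1$.

If that one is $I_2$, then $m\ge cK^{-8}(n_\infty\wedge kD)$, and $kD\ge\epsilon^2n_\infty$. If it is $I_1$, then $m\ge cK^{-8}(n_\infty\wedge k)$. In this case either $n_\infty\le k$, or the comparison between $I_1$ and $I_2$ in (8) gives $\epsilon n_\infty/k\le1$. The claim follows in each case. $\square$

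## 5 Discussion

We have characterized the number of samples needed to test conditional independence in one pass, for all alphabet sizes and all memory budgets above a logarithmic threshold. The characterization is sharp up to a constant factor with unlimited memory, and up to a polylogarithmic factor in general.

That factor is the first remaining question. Much of it comes from the search over scales in Theorem 1, but some of it may be intrinsic, since the tradeoff for uniformity testing contains a logarithm in part of its range [DGKR19].

Two extensions would need further ideas. With several passes over the same data, the memory is no longer a Markov chain driven by fresh samples, and Lemma 4(a) does not apply. For a continuous conditioning variable, one could combine our tester with binning as in [NBW21], but a matching lower bound would require smooth versions of our priors.

## Appendix A: Proof of Lemma 5

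The statement prescribes the moments of $\pi_0-\pi_1$ of degree at most three. The moment vectors that can be attained form a convex cone in a finite-dimensional space. We show that this cone is the whole space.

If it is not, then it lies in a closed half-space. So there is a nonzero polynomial $q$ of degree at most three that is nonnegative on $[0,1]^{2\times2}$ and nonpositive on the singular matrices in this cube. Both $q$ and $\partial q/\partial A_{11}$ then vanish at every singular matrix in the open cube.

Substitute $A_{11}=(A_{01}A_{10}+t)/A_{00}$, so that $t=\det A$. Then $A_{00}^3q$ is a polynomial in $(A_{00},A_{01},A_{10},t)$. Its coefficients of $t^0$ and $t^1$ vanish on a nonempty open set, and hence identically. It follows that $(\det A)^2$ divides $A_{00}^3q$. Since $\det A$ and $A_{00}$ are coprime, $(\det A)^2$ divides $q$. This is impossible for a nonzero polynomial of degree at most three. $\square$

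## Appendix B: Calculations for the rate

Considering the ranges of $\lambda$ separated by $b$, $a$ and $D$ gives
$$\Phi(\lambda)=\min\{\lambda^3,\ \lambda^2b,\ \lambda D\vee\lambda^2\},\qquad(\lambda\wedge D)\,\Phi(\lambda)=\min\{\lambda^4,\ \lambda^3b,\ \lambda^2D\}.$$

The inequality $I_1(n)\ge1$ is equivalent to the pair
$$m\epsilon^8(\lambda^8\vee\lambda^6)\ge D^2,\qquad k\epsilon^8(\lambda^8\vee\lambda^7)\ge D^2.$$
Solving for $n=k\lambda$ gives the first terms of (3) and (2), respectively.

The inequality $I_2(n)\ge1$ is equivalent to the pair
$$m\epsilon^4\min\{\lambda^3,\ \lambda^2b,\ \lambda D\vee\lambda^2\}\ge D^2,\qquad k\epsilon^4\min\{\lambda^4,\ \lambda^3b,\ \lambda^2D\}\ge D^2.$$
These give the other three terms of (3) and (2), in order.
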